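# Strong Stationarity for Optimal Control of Variational Inequalities under Algebraic Linear Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems in which the directional derivative of the control-to-state map solves a strongly monotone linear variational inequality over a closed convex cone in a Hilbert space. Christof, Meyer, Schweizer and Turek proved that local minimizers are strongly stationary if the controls are ample and the feasible directions are dense. We replace both hypotheses by a purely algebraic linear independence condition, formulated for any bounded control operator and any convex admissible set. The condition holds if and only if every Bouligand stationary objective of the linearized problem has unique multipliers. For polyhedral cones, it is necessary even for their mere existence for all such objectives. For cones whose complementary pairs are weakly dense, existence survives a violation of the condition in finitely many dimensions. Applications to variational inequalities of the first and the second kind are given.

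**Mathematics Subject Classification (2020).** 49K27, 49J40, 90C33, 90C46.

**Keywords.** Optimal Control of Variational Inequalities, Strong Stationarity, Constraint Qualifications.

## 1. Introduction

The solution map of a variational inequality (VI) is in general not Gâteaux differentiable. If it has directional derivatives, local minimizers of an associated control problem satisfy a primal inequality, called Bouligand or B-stationarity. Strong stationarity is the multiplier system that certifies this inequality. It is not always necessary for optimality [12, 18], so a constraint qualification is needed. This article asks which one.

Our starting point is the theorem of Christof, Meyer, Schweizer and Turek [2, Theorem 2.7], which carries an argument of Mignot [13] over to VIs of the second kind. There, the derivative $\delta$ of the state in a direction $h$ solves
$$\delta\in K,\qquad \langle A\delta-Bh,v-\delta\rangle\ge 0\quad\forall v\in K, \tag{1.1}$$
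with a closed convex cone $K$ in a Hilbert space $V$ and a strongly monotone linear operator $A$. The theorem makes two further assumptions. First, $B^*$ is a dense embedding of $V$ into the control space. Second, the tangent cone $T$ of the admissible set is the whole control space. This excludes controls on a subdomain or on the boundary, and essentially all active control constraints.

Several other conditions are known. Wachsmuth admits operators $B$ with dense range [21, Theorem 6.1]. In [19, 20] he treats general complementarity constraints in Banach spaces under conditions of surjectivity or Robinson–Zowe–Kurcyusz type. For the obstacle problem with box constraints, he gives conditions that exploit a Tikhonov term in the objective [18]. Clason, Domínguez Corella and Jauhiainen [3] recently used an observability condition for a particular bilevel problem. In finite dimensions, the linear independence condition MPCC-LICQ is sufficient [15], and it implies Guignard's condition, which is sufficient too [4]. Christof [1, Section 6] extends the theory in another direction, to derivatives more general than (1.1). We keep the form (1.1).

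With $C^+$ denoting the dual of a cone $C$, our results are expressed through the linear space
$$\mathcal N:=\{n\in K-K:\ A^*n\in K^+-K^+,\ B^*n\in T^+-T^+\}. \tag{1.2}$$
No closures are taken in this definition. For arbitrary $B$ and $T$ we prove the following.

1. If $\mathcal N=\{0\}$, every local minimizer is strongly stationary. This condition is necessary and sufficient for all B-stationary objectives of the linearized problem to have unique multipliers (Theorem 2.10). It is strictly weaker than its density counterpart, which may fail by infinitely many dimensions (Section 3.1).
2. If $\dim\mathcal N<\infty$ and the complementary pairs are weakly dense in $K\times K^+$, every local minimizer is still strongly stationary (Theorem 2.12).
3. If $K$ is polyhedral, multipliers exist for all B-stationary objectives only if $\mathcal N=\{0\}$ (Theorem 2.14). In this class, no weaker constraint qualification for the linearized problem is possible.

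The first statement contains [2, Theorem 2.7]. Our conditions do not involve the objective, so they complement the results of [18] and do not contain them.

As in [2, 13], the adjoint state is obtained by extending a functional. The new step is to use perturbations that are small in the order induced by the cones, though possibly large in norm. They are controlled by a square-root error bound of the type known from linear complementarity problems [10], and they are produced by a duality argument in the spirit of Grosberg and Krein [6]. The link between linear independence and uniqueness of multipliers for all objectives follows [17]. The second statement is related to the convexification effects found for limiting normal cones in [7, 11]. The third is proved by induction on the dimension and a deformation of $A$.

### Notation

All spaces are real, and cones contain the origin. For a subset $C$ of a normed space, $C^+$ is the set of continuous linear functionals that are nonnegative on $C$, and $C^\perp$ is its annihilator. The Hilbert space $V$ is identified with its bidual, so that $K^{++}=K$. A pair $(\delta,\xi)\in K\times K^+$ is called *complementary* if $\langle\xi,\delta\rangle=0$.

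## 2. Linear Independence in an Abstract Framework

We study the problem
$$\min\ J(S(u),u)\quad\text{s.t.}\quad u\in U_{\rm ad}. \tag{P}$$

**Assumption 2.1 (Standing Assumptions).** *$U$ is a Banach space, $Y$ is a normed space, $S$ maps $U$ to $Y$, the objective $J:Y\times U\to\mathbb R$ is Fréchet differentiable, and $U_{\rm ad}\subset U$ is convex.*

We fix $\bar u\in U_{\rm ad}$ and set $\bar y:=S(\bar u)$ and $T:=\overline{\operatorname{cone}(U_{\rm ad}-\bar u)}$.

**Assumption 2.2 (Structure of the Derivative).** *For each $h\in\operatorname{cone}(U_{\rm ad}-\bar u)$, the directional derivative $\delta=S'(\bar u;h)$ exists and solves (1.1), where*

- *$V$ is a Hilbert space that is continuously embedded in $Y$,*
- *$A\in\mathcal L(V,V^*)$ satisfies $\langle Av,v\rangle\ge\alpha\|v\|^2$ for some $\alpha>0$,*
- *$K\subset V$ is a closed convex cone, and $B\in\mathcal L(U,V^*)$.*

Both assumptions are in force throughout this section, and $V,A,K,B$ may depend on $\bar u$. Let $G(k)$ be the solution of (1.1) with $k\in V^*$ in place of $Bh$. The map $G:V^*\to V$ is Lipschitz with constant $1/\alpha$. Moreover, $\delta=G(k)$ holds if and only if $(\delta,A\delta-k)$ is a complementary pair.

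**Definition 2.3.** A pair $(g,q)\in V^*\times U^*$ is *B-stationary* if
$$\langle g,G(Bh)\rangle+\langle q,h\rangle\ge0\quad\forall h\in T. \tag{2.1}$$
It is *strongly stationary* if there are $p,\mu,\nu$ with
$$q+B^*p=\nu,\qquad A^*p+\mu=g,\qquad p\in K,\quad\mu\in K^+,\quad\nu\in T^+. \tag{2.2}$$
We use the same terms for $\bar u$ if they apply to $g=\partial_yJ(\bar y,\bar u)|_V$ and $q=\partial_uJ(\bar y,\bar u)$.

In the setting of [2] one has $T^+=\{0\}$, and (2.2) is the system [2, (2.7)].

**Proposition 2.4.** *If $\bar u$ is locally optimal, it is B-stationary. Every strongly stationary pair is B-stationary.*

*Proof.* The chain rule gives (2.1) on $\operatorname{cone}(U_{\rm ad}-\bar u)$, and continuity extends it to $T$. If (2.2) holds and $\delta=G(Bh)$, the left side of (2.1) equals $\langle\mu,\delta\rangle+\langle A\delta-Bh,p\rangle+\langle\nu,h\rangle\ge0$. $\square$

**Definition 2.5 (Algebraic Linear Independence).** The elements of the space $\mathcal N$ in (1.2) are called *singular multipliers*. *Algebraic linear independence* holds if $\mathcal N=\{0\}$.

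*Remark 2.6.* Every singular multiplier annihilates the subspace
$$B(T\cap-T)+A(K\cap-K)+K^\perp\subset V^*. \tag{2.3}$$
Hence $\mathcal N=\{0\}$ whenever (2.3) is dense. This covers the case where $T=U$ and $B$ has dense range, and in particular the setting of [2]. In finite dimensions, $\mathcal N$ equals the annihilator of (2.3), and $\mathcal N=\{0\}$ is a coordinate-free form of MPCC-LICQ. In infinite dimensions, the three differences of cones in (1.2) need not be closed, and $\mathcal N$ can be much smaller.

It is convenient to collect the variables. We set
$$Z:=U\times V\times V^*,\qquad D:=T\times K\times K^+,$$
and, for $z=(h,\delta,\xi)\in Z$ and a given pair $(g,q)$,
$$Mz:=A\delta-\xi-Bh,\qquad\gamma(z):=\langle\xi,\delta\rangle,\qquad\ell(z):=\langle g,\delta\rangle+\langle q,h\rangle.$$
Then $D^+=T^+\times K^+\times K$ and $M^*p=(-B^*p,A^*p,-p)$. Thus (2.2) says that $\ell-M^*p\in D^+$, and
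$$\mathcal N=\{n\in V: M^*n\in D^+-D^+\}.$$
The gap $\gamma$ is continuous, and it is monotone in the sense that
$$0\le\gamma(z)\le\gamma(z+z')\quad\forall z,z'\in D. \tag{2.4}$$

**Lemma 2.7.** *If $(g,q)$ is B-stationary, there is $c\ge0$ such that*
$$\ell(z)\ge-c\big(\|Mz\|+\gamma(z)^{1/2}\big)\quad\forall z\in D. \tag{2.5}$$

*Proof.* Let $z=(h,\delta,\xi)\in D$. Put $\delta_h:=G(Bh)$, $\xi_h:=A\delta_h-Bh$ and $w:=\delta-\delta_h$. Then $Aw=Mz+\xi-\xi_h$ and
$$\langle\xi-\xi_h,w\rangle=\gamma(z)-\langle\xi,\delta_h\rangle-\langle\xi_h,\delta\rangle\le\gamma(z).$$
Therefore $\alpha\|w\|^2\le\|Mz\|\|w\|+\gamma(z)$, which gives $\|w\|\le\|Mz\|/\alpha+(\gamma(z)/\alpha)^{1/2}$. By (2.1), we have $\ell(z)\ge\langle g,w\rangle$, and (2.5) follows. $\square$

We call a sequence $(e_j)\subset Z$ *order null* if there are $d_j\in Z$ with
$$d_j\pm e_j\in D\qquad\text{and}\qquad\|d_j\|\to0.$$
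Such sequences form a vector space, and they need not be bounded. The next lemma shows which residuals they can produce.

**Lemma 2.8.** *For every $x\in\mathcal N^\perp$, there is an order null sequence $(e_j)$ with $Me_j\to x$ in $V^*$.*

*Proof.* The set $\mathcal C:=\{(d,e)\in Z\times Z:d\pm e\in D\}$ is a convex cone that is invariant under $e\mapsto-e$. Hence
$$\rho(k):=\inf\{\|k-Me\|+\|d\|:(d,e)\in\mathcal C\}$$
is a seminorm on $V^*$ with $\rho\le\|\cdot\|$. We have to show $\rho(x)=0$.

By the Hahn–Banach theorem, there is $n\in V$ with $\langle x,n\rangle=\rho(x)$ and $\langle k,n\rangle\le\rho(k)$ for all $k$. In particular, $-\langle Me,n\rangle\ge-\|d\|$ on $\mathcal C$. Lemma A.1 provides $m\in Z^*$ with
$$-\langle Me,n\rangle\ge\langle m,d\rangle\quad\forall(d,e)\in\mathcal C.$$
Choosing $d\in D$ and $e=\pm d$, we see that $-m-M^*n$ and $-m+M^*n$ both belong to $D^+$. Thus $M^*n\in D^+-D^+$, that is, $n\in\mathcal N$. Consequently $\rho(x)=\langle x,n\rangle=0$. $\square$

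For $k\in V^*$, we write
$$|k|_{\mathcal N}:=\operatorname{dist}(k,\mathcal N^\perp)=\sup\{\langle k,n\rangle:n\in\mathcal N,\ \|n\|\le1\}.$$
The following estimate takes the place of [2, Lemma 2.6]. It needs no constraint qualification.

**Lemma 2.9.** *Let $(g,q)$ be B-stationary, and let $c$ be as in (2.5). Then there is $p_0\in V$ with $\|p_0\|\le c$ such that*
$$\ell(z)-\langle Mz,p_0\rangle\ge-2c\,|Mz|_{\mathcal N}\qquad\text{for all }z\in D\text{ with }\gamma(z)=0. \tag{2.6}$$

*Proof.* Let $z\in D$ satisfy $\gamma(z)=0$. Let $(e_j)$ be order null with associated sequence $(d_j)$, and suppose that $Me_j\to x$. The points $z_j:=z+d_j+e_j$ lie in $D$, and $z_j+(d_j-e_j)=z+2d_j$. By (2.4),
$$0\le\gamma(z_j)\le\gamma(z+2d_j)\to\gamma(z)=0.$$
Inserting $z_j$ into (2.5) therefore yields
$$\ell(z)+\liminf_{j\to\infty}\ell(e_j)\ge-c\|Mz+x\|. \tag{2.7}$$
For $z=0$ and the two sequences $(\pm e_j)$, this gives
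$$\limsup_{j\to\infty}|\ell(e_j)|\le c\|x\|. \tag{2.8}$$

Let $\mathcal E$ be the vector space of order null sequences for which both $Me_j$ and $\ell(e_j)$ converge. By (2.8), $\lim\ell(e_j)$ is a well-defined bounded linear function of $\lim Me_j$ on $\mathcal E$. Extending it, we find $p_0\in V$ with $\|p_0\|\le c$ and
$$\lim\ell(e_j)=\langle\lim Me_j,p_0\rangle\quad\forall(e_j)\in\mathcal E.$$
Given $x\in\mathcal N^\perp$, the sequence from Lemma 2.8 has a subsequence in $\mathcal E$, again by (2.8). Then (2.7) reads $\ell(z)+\langle x,p_0\rangle\ge-c\|Mz+x\|$, so that
$$\ell(z)-\langle Mz,p_0\rangle\ge-2c\|Mz+x\|.$$
Taking the supremum over $x\in\mathcal N^\perp$ proves (2.6). $\square$

This leads to the main result.

**Theorem 2.10 (Strong Stationarity).** *Under Assumptions 2.1 and 2.2, the following are equivalent:*

*(a) $\mathcal N=\{0\}$.*

*(b) For every B-stationary pair $(g,q)\in V^*\times U^*$, the system (2.2) has exactly one solution.*

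*(c) For every pair $(g,q)\in V^*\times U^*$, the system (2.2) has at most one solution.*

*In particular, if $\bar u$ is locally optimal for (P) and $\mathcal N=\{0\}$, then $\bar u$ is strongly stationary with unique multipliers.*

*Proof.* Assume (a), and let $(g,q)$ be B-stationary. The right side of (2.6) vanishes. Every $(h,\delta,\xi)\in D$ is the sum of $(h,\delta,0)$ and $(0,0,\xi)$, and $\gamma$ is zero at both points. Hence $\ell-M^*p_0\in D^+$, which is (2.2). The adjoint states of two solutions differ by an element of $\mathcal N$, and $p$ determines $\mu$ and $\nu$. This proves (b).

By Proposition 2.4, (b) implies (c).

Assume (c), and let $n\in\mathcal N$. Write
$$n=p_1-p_2,\qquad A^*n=\mu_2-\mu_1,\qquad B^*n=\nu_1-\nu_2$$
with $p_i\in K$, $\mu_i\in K^+$ and $\nu_i\in T^+$. Both triples $(p_i,\mu_i,\nu_i)$ solve (2.2) for $g:=A^*p_1+\mu_1$ and $q:=\nu_1-B^*p_1$. Thus $n=0$.

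The last assertion follows from Proposition 2.4. $\square$

Uniqueness of multipliers thus implies their existence. Whether existence can hold without uniqueness depends on the cone. We treat two opposite cases.

**Definition 2.11.** The cone $K$ is *diffuse* if the complementary pairs are dense in $K\times K^+$ for the weak topology of $V\times V^*$.

Density refers to the topology here, and approximating sequences are not required.

**Theorem 2.12 (Diffuse Cones).** *If $K$ is diffuse and $\dim\mathcal N<\infty$, then every B-stationary pair is strongly stationary.*

*Proof.* Since $\mathcal N$ has finite dimension, the seminorm $|\cdot|_{\mathcal N}$ is weakly continuous. For fixed $h\in T$, both sides of (2.6) are therefore weakly continuous in $(\delta,\xi)$. So the inequality extends to all $z\in D$, and $\ell(z)\ge-3c\|Mz\|$ on $D$. Lemma A.1 gives $p\in V$ with $\ell-M^*p\in D^+$. $\square$

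We call $K$ *polyhedral* if it is defined by finitely many continuous homogeneous linear inequalities within a closed subspace of $V$. Such a cone can be reduced to finite dimensions as follows. Put
$$K_0:=K\cap-K,\qquad\Lambda:=\{n\in K-K:\langle Av,n\rangle=0\ \ \forall v\in K_0\}.$$
The closed subspace $K_0$ has finite codimension in $K-K$. The Lax–Milgram lemma on $K_0$ gives $K-K=K_0\oplus\Lambda$. Let $P$ be the corresponding bounded projection onto $\Lambda$. The *reduced cone* $\tilde K:=K\cap\Lambda=PK$ is polyhedral and pointed, and it spans $\Lambda$.

Elements of $K^+$ vanish on $K_0$. Conversely, for $\tilde\xi\in\tilde K^+\subset\Lambda^*$, every continuous extension of $\tilde\xi\circ P$ lies in $K^+$. Hence the map
$$\pi(\delta,\xi):=(P\delta,\xi|_\Lambda)$$
sends $K\times K^+$ onto $\tilde K\times\tilde K^+$. For $(\delta,\xi)\in K\times K^+$, we have
$$\langle\xi,\delta\rangle=\langle\xi,P\delta\rangle,\qquad\langle A\delta-\xi,n\rangle=\langle AP\delta-\xi,n\rangle\quad\forall n\in\Lambda. \tag{2.9}$$
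Since $\tilde K^+$ spans $\Lambda^*$ and $K^\perp\subset K^+$, we also obtain $K^+-K^+=K_0^\perp$. In particular, $\mathcal N\subset\Lambda$.

**Lemma 2.13.** *Let $K\subset\mathbb R^m$ be a pointed polyhedral cone with nonempty interior. Let $A\in\mathbb R^{m\times m}$ be positive definite, not necessarily symmetric, and let $N\subset\mathbb R^m$ be a subspace. Suppose that every element of*
$$C_A:=\{(\delta,\xi)\in K\times K^+:A\delta-\xi\in N^\perp\}$$
*is a finite sum of complementary elements of $C_A$. Then $N=\{0\}$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Suppose that $r:=\dim N\ge1$. With $K$ and $N$ fixed, call a positive definite matrix *splitting* if it has the property assumed for $A$. We show that the splitting matrices form an open, closed and proper subset of the convex set of all positive definite matrices. This subset is then empty, a contradiction.

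Write $Q:=K\times K^+$ and $R_A(\delta,\xi):=(A\delta-\xi)|_N\in N^*$. Let $F(z)$ be the smallest face of $Q$ that contains $z$.

*Step 1: If $A$ is splitting and $z_0=(\delta_0,\xi_0)\in C_A\setminus\{0\}$ is complementary, then $\dim F(z_0)\ge r+1$.*

Consider the polyhedral cone $K_1:=(K+\mathbb R\delta_0)\cap\xi_0^\perp$. We have
$$K_1=(K\cap\xi_0^\perp)+\mathbb R\delta_0,\qquad K_1^+=(K^+\cap\delta_0^\perp)+\mathbb R\xi_0.$$
Thus $K_1\times K_1^+=Q_0+\mathbb Rz_0$, where $Q_0:=(K\cap\xi_0^\perp)\times(K^+\cap\delta_0^\perp)$ is a face of $Q$ containing $z_0$. The lineality space of this cone is
$$E:=\operatorname{span}F(z_0)=(K_1\cap-K_1)\times K_1^\perp.$$
Let $N_1\subset N$ be the annihilator of $R_AE$, and set
$$C_1:=\{(\delta,\xi)\in K_1\times K_1^+:A\delta-\xi\in N_1^\perp\}.$$

Take $z\in C_1$. Then $R_Az=R_Ae$ for some $e\in E$, and $z-e+tz_0\in Q_0\cap C_A$ for large $t$. This point is a sum of complementary elements of $C_A$. They lie in the face $Q_0$, and hence in $C_1$. The remainder $e-tz_0\in E$ is also a complementary element of $C_1$. So every element of $C_1$ is a sum of complementary elements of $C_1$.

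Now apply the reduction above to $K_1$. The resulting space $\Lambda$ contains $N_1$ and has dimension $m-\dim E<m$. By (2.9) and the surjectivity of $\pi$, the reduced cone, the restriction of the form of $A$, and $N_1$ satisfy the hypothesis of the lemma. By induction, $N_1=\{0\}$. Hence $R_A$ maps $E$ onto $N^*$. Its kernel contains $z_0$, so $\dim E\ge r+1$.

*Step 2: Openness.* Let $A$ be splitting, and suppose that $A_j\to A$ with no $A_j$ splitting. The pointed cone $C_{A_j}$ is generated by its extreme rays. One of them is therefore spanned by a unit vector $z_j$ that is not complementary. After passing to a subsequence, $F(z_j)=F$ is independent of $j$, and $z_j\to z\in F\cap C_A$ with $z\ne0$.

If $w\in\operatorname{span}F$ and $R_{A_j}w=0$, then $z_j\pm tw\in C_{A_j}$ for small $t$, so that $w\in\mathbb Rz_j$. Thus $\dim F\le r+1$.

Decompose $z$ into complementary elements of $C_A$, and let $z_0$ be a nonzero summand. Then $F(z_0)\subset F$, and Step 1 forces $F(z_0)=F$. Hence $z_0-tz_j\in Q$ for some $t>0$. By the monotonicity (2.4) of the pairing, $z_j$ is complementary. This is a contradiction.

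*Step 3: Closedness.* Let splitting matrices $A_j$ converge to a positive definite $A$, and let $z=(\delta,\xi)\in C_A$. Solving the VI over $K$ with the matrix $A_j$, we find $(\delta_j,\xi_j)\in Q$ with
$$A_j\delta_j-\xi_j=(A-A_j)\delta.$$
The $A_j$ are uniformly positive definite, so $(\delta_j,\xi_j)\to0$. The points $z+(\delta_j,\xi_j)$ belong to $C_{A_j}$. By Carathéodory's theorem, each is a sum of $2m$ complementary elements of $C_{A_j}$, some possibly zero. These summands are bounded because $Q$ is closed and pointed. Passing to the limit along a subsequence decomposes $z$ as required.

*Step 4: Some matrix is not splitting.* Both $K$ and $K^+$ are pointed and span $\mathbb R^m$. We can therefore choose $\xi_0\notin N^\perp$ on an extreme ray of $K^+$, and $\delta_0$ on an extreme ray of $K$ with $\langle\xi_0,\delta_0\rangle=1$. Let $\Pi$ be the orthogonal projection onto $\delta_0^\perp$. The matrix $A_1:=\xi_0\xi_0^\top+\Pi$ is positive definite, and $A_1\delta_0=\xi_0$. Thus $(\delta_0,\xi_0)\in C_{A_1}$.

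In any decomposition of this point within $C_{A_1}$, each summand has the form $(s\delta_0,t\xi_0)$ with $(s-t)\xi_0\in N^\perp$. Hence $s=t$, and the summand is complementary only if it is zero. So $A_1$ is not splitting. $\square$

**Theorem 2.14 (Polyhedral Cones).** *Let $K$ be polyhedral. Then every B-stationary pair $(g,q)\in V^*\times U^*$ is strongly stationary if and only if $\mathcal N=\{0\}$.*

*Proof.* Sufficiency is part of Theorem 2.10. Let $\mathcal N\ne\{0\}$, and set
$$C:=\{(\delta,\xi)\in K\times K^+:A\delta-\xi\in\mathcal N^\perp\}.$$
By (2.9), $\pi(C)$ is the cone of Lemma 2.13 for $\tilde K$ and $N=\mathcal N$. The sums of its complementary elements form the cone generated by its complementary extreme rays. This cone is closed, and by the lemma it is a proper subset of $\pi(C)$.

We separate and pull back by $\pi$. This gives $\mu_0\in K_0^\perp$ and $p_0\in\Lambda$ such that
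$$\lambda(\delta,\xi):=\langle\mu_0,\delta\rangle+\langle\xi,p_0\rangle$$
is nonnegative on the complementary elements of $C$ and negative at some $(\delta^*,\xi^*)\in C$.

Put $g:=A^*p_0+\mu_0$. The function
$$\varphi(k):=\langle g,G(k)\rangle-\langle k,p_0\rangle=\lambda\big(G(k),AG(k)-k\big)$$
is Lipschitz, with constant $L$ say, and nonnegative on $\mathcal N^\perp$. Hence $\varphi(k)\ge-L|k|_{\mathcal N}$.

Let $n_1,\dots,n_r$ be an orthonormal basis of $\mathcal N$. Write $B^*n_i=\nu_i'-\nu_i''$ with $\nu_i',\nu_i''\in T^+$, and set $\nu_0:=\sum_i(\nu_i'+\nu_i'')$. Then $|Bh|_{\mathcal N}\le\langle\nu_0,h\rangle$ for $h\in T$. With $q:=L\nu_0-B^*p_0$, the pair $(g,q)$ is therefore B-stationary.

Suppose that $(p,\mu,\nu)$ solves (2.2). Then $n:=p-p_0\in K-K$ satisfies
$$A^*n=\mu_0-\mu\in K^+-K^+,\qquad B^*n=\nu-L\nu_0\in T^+-T^+.$$
So $n\in\mathcal N$, and
$$\lambda(\delta^*,\xi^*)=\langle\mu,\delta^*\rangle+\langle\xi^*,p\rangle+\langle A\delta^*-\xi^*,n\rangle\ge0,$$
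a contradiction. $\square$

The necessity statements above concern pairs $(g,q)$. Under a compactness assumption, each such pair comes from an actual minimizer. The construction is the usual one for constraint qualifications, cf. [5] and [16, Theorem 6.11].

**Proposition 2.15.** *Let $U$ be a Hilbert space, $Y=V$, and $B$ compact. Suppose that $S(u)=\mathcal S(Bu)$, where $\mathcal S:V^*\to V$ is Lipschitz and has the directional derivative $G$ at $B\bar u$. Then every B-stationary pair is the derivative at $(\bar y,\bar u)$ of a $C^1$ objective for which $\bar u$ is the unique global minimizer of (P).*

*Proof.* The difference quotients of $\mathcal S$ at $B\bar u$ are uniformly Lipschitz, so they converge to $G$ uniformly on compact sets. As $B$ is compact, there is a continuous nondecreasing function $m$ with $m(0)=0$ and
$$|\langle g,S(u)-\bar y-G(B(u-\bar u))\rangle|\le t\,m(t),\qquad t:=\|u-\bar u\|.$$
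Let $\phi(t):=t^2+\int_0^{2t}m(s)\,ds$ and $J(y,u):=\langle g,y\rangle+\langle q,u\rangle+\phi(\|u-\bar u\|)$. Since $\phi'(0)=0$, this objective is $C^1$ with derivative $(g,q)$ at $(\bar y,\bar u)$. For $u\in U_{\rm ad}$, (2.1) gives
$$J(S(u),u)-J(\bar y,\bar u)\ge\phi(t)-t\,m(t)\ge t^2.\qquad\square$$

## 3. Application to Concrete Problems

### 3.1. A Control Space of Infinite Codimension

We first show that the absence of closures in (1.2) matters. Let $V=Y=H^1(0,1)$ and $U=L^2(0,1)$, with the natural map $B:U\to V^*$. Let $S(u)$ solve the obstacle problem
$$y\in K:=\{v\in V:v\ge0\},\qquad(y,v-y)_{H^1}\ge\int_0^1u(v-y)\,dx\quad\forall v\in K.$$
The map $S$ is positively homogeneous. So Assumption 2.2 holds at $\bar u=0$, with this $K$ and the Riesz map $A$.

Choose pairwise disjoint infinite sets $I_1,I_2,\ldots$ of positive integers, and define
$$n_j(x):=\sum_{k\in I_j}k^{-7/4}\cos(k\pi x),\qquad U_{\rm ad}:=\Big\{u\in U:\int_0^1un_j\,dx=0\ \ \forall j\Big\}.$$
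The $n_j$ are orthogonal elements of $V$. Since $K\cap-K$ and $K^\perp$ are trivial, they all annihilate the space (2.3). Its closure therefore has infinite codimension.

Nevertheless $\mathcal N=\{0\}$. Indeed, any $n\in\mathcal N$ lies in $U_{\rm ad}^\perp$, so $n=\sum_jc_jn_j$ in $L^2(0,1)$. Each $\mu\in K^+$ satisfies $|\langle\mu,v\rangle|\le\langle\mu,1\rangle\|v\|_\infty$. Since $An\in K^+-K^+$, the numbers
$$\langle An,\cos(k\pi\,\cdot)\rangle=\tfrac12c_j(1+k^2\pi^2)k^{-7/4},\qquad k\in I_j,$$
are bounded. This forces $c_j=0$ for all $j$. By Theorem 2.10, $\bar u$ is strongly stationary whenever it is locally optimal.

### 3.2. Pointwise Cones and Finitely Many Control Constraints

Cones defined by pointwise conditions are diffuse as soon as single points are negligible.

**Lemma 3.1.** *Let $\Omega\subset\mathbb R^d$ be bounded and open. Let $V$ be a Hilbert space of possibly vector-valued functions on $\Omega$, and $K\subset V$ a closed convex cone. Assume:*

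1. *Multiplication by any Lipschitz function $\chi$ is a bounded operator on $V$, and $\chi K\subset K$ if $\chi\ge0$.*
2. *For all $x\in\overline\Omega$, $v\in V$ and $\varepsilon>0$, there is a Lipschitz function $\theta$ with $0\le\theta\le1$, $\theta=1$ near $x$, and $\|\theta v\|<\varepsilon$.*

*Then $K$ is diffuse.*

*Proof.* Fix $(\delta,\xi)\in K\times K^+$, elements $w_1,\dots,w_m\in V$, and $\varepsilon>0$. It suffices to find a complementary pair $(\delta',\xi')$ with $\|\delta'-\delta\|<\varepsilon$ and $\langle\xi',w_l\rangle=\langle\xi,w_l\rangle$ for all $l$.

For each $j$, take a finite Lipschitz partition of unity $(\chi_{j,i})_i$ on $\overline\Omega$ whose supports have diameter at most $1/j$. The vector $(\langle\xi,w_l\rangle)_l\in\mathbb R^m$ is the sum of the vectors $(\langle\xi,\chi_{j,i}w_l\rangle)_l$. By Carathéodory's theorem, some nonnegative combination $\chi_j$ of at most $m$ of the $\chi_{j,i}$ satisfies
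$$\langle\xi,\chi_jw_l\rangle=\langle\xi,w_l\rangle,\qquad l=1,\dots,m.$$
The support of $\chi_j$ lies in $m$ closed balls of radius $1/j$ with centers in $\overline\Omega$. Along a subsequence, these centers converge to points $x_1,\dots,x_m$.

Applying the second hypothesis $m$ times, we obtain
$$\delta':=(1-\theta_m)\cdots(1-\theta_1)\delta\in K$$
with $\|\delta'-\delta\|<\varepsilon$ and $\theta_l=1$ near $x_l$. For a large $j$ in the subsequence, $\chi_j\delta'=0$. The functional $\xi':=\langle\xi,\chi_j\,\cdot\,\rangle\in K^+$ then has the required properties. $\square$

We apply this to three of the problems in [2]. In each of them, $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain with $d\ge2$. By the cited propositions, Assumption 2.2 holds for all directions, and $B^*$ is the injective embedding of $V$ into $U$.

**(i) The obstacle problem** for $-\Delta$ with $\psi_1\le y\le\psi_2$, see [13] and [2, Proposition 3.1]. Here $U=L^2(\Omega)$, $V=H_0^1(\Omega)$, and
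$$K=\{v\in\mathcal T:\langle\Delta\bar y+\bar u,v\rangle=0\}.$$
The tangent cone $\mathcal T$ of the obstacle constraints consists of all $v$ with $v\ge0$ quasi-everywhere (q.e.) on $\{\bar y=\psi_1\}$ and $v\le0$ q.e. on $\{\bar y=\psi_2\}$.

**(ii) Static elastoplasticity** in the setting of [2, Proposition 3.4], with load and pre-strain as controls. Here $V$ consists of pairs $(v,r)$. The displacement $v\in H^1(\Omega;\mathbb R^d)$ vanishes on the Dirichlet boundary. The squared norm of the trace-free symmetric field $r$ is the integral of a pointwise quadratic form. The cone is defined by $\bar s:r=\sigma_0|r|$ a.e. where the plastic strain vanishes, with a fixed field $\bar s$ and the yield stress $\sigma_0$.

**(iii) The lasso problem** $-\Delta y+\partial\|\cdot\|_{L^1}(y)\ni u$, at a state that satisfies the regularity and active-set hypotheses of [2, Proposition 3.7]. Here $U=L^2(\Omega)$, and $V$ consists of all $v\in H_0^1(\Omega)$ with
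$$\|v\|_V^2=\int_\Omega|\nabla v|^2\,dx+2\int_{\{\bar y=0,\ \nabla\bar y\ne0\}}\frac{v^2}{|\nabla\bar y|}\,d\mathcal H^{d-1}<\infty.$$
The cone is defined by $|v|=(\bar u+\Delta\bar y)v$ a.e. on $\{\bar y=0\}$ and by sign conditions on traces of $v$.

**Theorem 3.2.** *In each of the cases (i)–(iii), let $\bar u$ be locally optimal over a convex set $U_{\rm ad}$ whose normal cone at $\bar u$ spans a finite-dimensional space. Then $\bar u$ is strongly stationary.*

The hypothesis on $U_{\rm ad}$ holds at every point of a closed ball of positive radius in $U$. It also holds for sets given by finitely many continuous affine equations and inequalities.

*Proof.* Since $B^*$ is injective, $\dim\mathcal N\le\dim(T^+-T^+)<\infty$. By Theorem 2.12, it remains to verify the hypotheses of Lemma 3.1.

Lipschitz multipliers are bounded on all three spaces, and nonnegative ones preserve the pointwise conditions. In case (i), let $v\in K$ and, after scaling, $0\le\chi\le1$. Both $\chi v$ and $(1-\chi)v$ lie in $\mathcal T$, where $\Delta\bar y+\bar u$ is nonpositive. The two values of this functional add up to zero, so both vanish. Hence $\chi v\in K$.

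For the second hypothesis, let $s$ denote the distance to $x$. Set
$$\theta_j:=\min\{1,\max\{0,\log\log(1/s)-j\}\}$$
for $s<1/e$, and $\theta_j:=0$ otherwise. These functions are Lipschitz and equal to one near $x$. Their supports shrink to $x$, and $|\nabla\theta_j|\le1/(s|\log s|)$. For $d\ge2$, Hardy's inequality (with the logarithmic weight if $d=2$) shows that $v/(s\log s)$ is square integrable near $x$ for every $v\in H^1(\mathbb R^d)$. Hence $\theta_jv\to0$ in $H^1$. The remaining terms of the norms in (ii) and (iii) tend to zero by dominated convergence. $\square$

*Remark 3.3.* For the obstacle problem, the restriction $d\ge2$ cannot be dropped. On $(0,1)$, take the lower obstacle $-1$ and $\bar u=-8$. Then $\bar y=-4x(1-x)$, and $K=\{v\in H^1_0(0,1):v(1/2)\ge0\}$ is polyhedral. With $n(x):=\min\{x,1-x\}$, impose the single constraint $\int_0^1(u-\bar u)n\,dx=0$. Then $n\in\mathcal N$. By Theorem 2.14 and Proposition 2.15, there is a $C^1$ objective for which $\bar u$ is optimal but not strongly stationary.

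### 3.3. The Obstacle Problem with Box Constraints

For box constraints, algebraic linear independence is again necessary, although $K$ need not be polyhedral. Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded domain. Let $f\in L^2(\Omega)$, and let $\psi\in H^2(\Omega)$ satisfy $\max\{\psi,0\}\in H_0^1(\Omega)$. The state $y=S(u)\in H_0^1(\Omega)$ solves
$$y\ge\psi,\qquad\int_\Omega\nabla y\cdot\nabla(v-y)\,dx\ge\int_\Omega(f+u)(v-y)\,dx\quad\forall v\in H_0^1(\Omega),\ v\ge\psi.$$
We take $U=L^2(\Omega)$ and $U_{\rm ad}=\{u_a\le u\le u_b\}$, with measurable and possibly infinite bounds that may coincide on part of $\Omega$.

Fix $\bar u\in U_{\rm ad}$. The Lewy–Stampacchia inequality [14, Chapter 5] gives $0\le\bar\lambda:=-\Delta\bar y-f-\bar u\in L^2(\Omega)$. So $\bar y-\psi\in H^2_{\rm loc}(\Omega)$ is continuous, and $\mathcal I:=\{\bar y>\psi\}$ is open. Set $\mathcal A:=\Omega\setminus\mathcal I$. By [13, Théorème 3.3], Assumption 2.2 and the hypotheses of Proposition 2.15 hold with $V=Y=H_0^1(\Omega)$, $A=-\Delta$ and
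$$K=\{v:v\ge0\text{ q.e. on }\mathcal A,\ v=0\text{ a.e. on }\{\bar\lambda>0\}\}.$$
A function in $H_0^1(\Omega)$ vanishes q.e. on $\mathcal A$ exactly if it belongs to $H_0^1(\mathcal I)$, see [8, Theorem 4.5]. Thus $K\cap-K=H_0^1(\mathcal I)$.

Let $\omega:=\{u_a<\bar u<u_b\}$. Let $\mathcal I_\omega$ be the union of the components of $\mathcal I$ that meet $\omega$ in a set of positive measure.

**Theorem 3.4.** *In this setting, the following are equivalent:*

*(a) $\mathcal N=\{0\}$.*

*(b) $\bar u$ is strongly stationary for every $C^1$ objective for which it is locally optimal.*

*(c) Every $v\in H_0^1(\Omega)$ that vanishes a.e. on $\omega\cup\mathcal I_\omega\cup\{\bar\lambda>0\}$ vanishes q.e. on $\mathcal A$.*

*Proof.* The cone $T$ consists of all $h$ with $h\ge0$ on $\{\bar u=u_a\}$ and $h\le0$ on $\{\bar u=u_b\}$. So the elements of $T^+$ vanish on $\omega$. Theorem 2.10 shows that (a) implies (b).

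Assume (c), and let $n\in\mathcal N$. Then $n=0$ a.e. on $\omega\cup\{\bar\lambda>0\}$, and $\Delta n$ annihilates $H_0^1(\mathcal I)$. Thus $n$ is harmonic in $\mathcal I$, and by analyticity it vanishes on $\mathcal I_\omega$. Now (c) gives $n\in H_0^1(\mathcal I)$. Hence $\langle\Delta n,n\rangle=0$ and $n=0$, which proves (a).

Finally, suppose that (c) fails for some $v$. Replacing $v$ by $\min\{|v|,1\}$, we have $0\le v\le1$, $v\in K$ and $-v\notin K$. Let $h\in L^2(\Omega)$, $\delta:=G(h)$ and $\xi:=-\Delta\delta-h$. We claim that
$$\langle\xi,v\rangle\le2\int_{\Omega\setminus\omega}|h|\,dx. \tag{3.1}$$

Put $v_\varepsilon:=\max\{v-|\delta|/\varepsilon,0\}$. Both $v-v_\varepsilon$ and $\delta/\varepsilon-(v-v_\varepsilon)$ belong to $K$. Since $\xi\in K^+$ and $\langle\xi,\delta\rangle=0$, it follows that $\langle\xi,v\rangle=\langle\xi,v_\varepsilon\rangle$.

The open set $\mathcal I':=\mathcal I\setminus\mathcal I_\omega$ meets $\omega$ in a null set, and it contains $\{\delta<0,\ v>0\}$ up to a null set. The chain rule therefore gives
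$$\langle\xi,v_\varepsilon\rangle\le\int_{\{0<|\delta|<\varepsilon\}}|\nabla\delta||\nabla v|\,dx+\frac1\varepsilon\int_{\mathcal I'\cap\{-\varepsilon<\delta<0\}}|\nabla\delta|^2\,dx+\int_{\Omega\setminus\omega}|h|\,dx.$$
The first term tends to zero as $\varepsilon\to0$.

The function $\min\{\max\{-\delta/\varepsilon,0\},1\}$ lies in $H_0^1(\mathcal I)$. So does its product $w_\varepsilon$ with the indicator function of $\mathcal I'$, because $\mathcal I'$ is a union of components of $\mathcal I$. The identity $\langle\xi,w_\varepsilon\rangle=0$ shows that the second term equals $-\int_\Omega hw_\varepsilon\,dx$. This is at most $\int_{\Omega\setminus\omega}|h|\,dx$, and (3.1) follows.

Now set $g:=\Delta v$ and $q:=v+2(\mathbf 1_{\{\bar u=u_a\}}-\mathbf 1_{\{\bar u=u_b\}})$. For $h\in T$,
$$\langle g,\delta\rangle+\langle q,h\rangle=-\langle\xi,v\rangle+2\int_{\Omega\setminus\omega}|h|\,dx\ge0,$$
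so $(g,q)$ is B-stationary. If (2.2) had a solution, testing $-\Delta(p+v)+\mu=0$ with $p+v\in K$ would give $-v=p\in K$. This is impossible. By Proposition 2.15, (b) fails. $\square$

### 3.4. The Lasso Problem in Finite Dimensions

Let $A\in\mathbb R^{m\times m}$ be positive definite, $B\in\mathbb R^{m\times l}$, $f\in\mathbb R^m$, and let $U_{\rm ad}\subset\mathbb R^l$ be convex. Define $y=S(u)$ by
$$\langle Ay,v-y\rangle+\|v\|_1-\|y\|_1\ge\langle f+Bu,v-y\rangle\quad\forall v\in\mathbb R^m.$$
For $\bar u\in U_{\rm ad}$, set $\bar\lambda:=f+B\bar u-A\bar y$. An index $i$ is *biactive* if $\bar y_i=0$ and $|\bar\lambda_i|=1$.

**Theorem 3.5.** *The point $\bar u$ is strongly stationary for every $C^1$ objective for which it is locally optimal if and only if the system*
$$n_i=0\ \text{ if }|\bar\lambda_i|<1,\qquad(A^\top n)_i=0\ \text{ if }\bar y_i\ne0,\qquad B^\top n\perp(T\cap-T) \tag{3.2}$$
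*has only the solution $n=0$. This requires the number of biactive indices to be at most $\dim(T\cap-T)$.*

*Proof.* Let $K$ be the polyhedral cone of all $v$ with $v_i=0$ if $|\bar\lambda_i|<1$, and $\bar\lambda_iv_i\ge0$ if $i$ is biactive. Perturb the right-hand side by a small $k$. Checking each component shows that $\bar y+G(k)$ solves the perturbed VI, with subgradient $\bar\lambda-(AG(k)-k)$. So Assumption 2.2 and the hypotheses of Proposition 2.15 hold.

The solutions of (3.2) are exactly the elements of $\mathcal N$. The equivalence now follows from Theorem 2.14 and Propositions 2.4 and 2.15. If there are $b$ biactive indices, (3.2) consists of $m-b+\dim(T\cap-T)$ equations in $m$ unknowns. This gives the last assertion. $\square$

The sufficiency in Theorem 3.5 is classical [9, 15]. What Theorem 2.14 adds is the necessity.

## 4. Conclusion

For control-to-state maps with derivatives of the form (1.1), strong stationarity does not require a density or closed-range assumption. It suffices that there are no nonzero singular multipliers, and this condition characterizes the unique solvability of the multiplier system for all B-stationary pairs. For polyhedral cones, and for the box-constrained obstacle problem of Section 3.3, it also characterizes solvability alone. For diffuse cones, a finite-dimensional space of singular multipliers does not obstruct existence.

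We have not characterized solvability alone for general cones. In particular, we do not know whether Lemma 2.13 holds for non-polyhedral cones in finite dimensions, since Steps 1 and 2 of its proof rely on polyhedrality.

## Appendix A. Auxiliary Results

We have used the following standard form of the Hahn–Banach theorem.

**Lemma A.1.** *Let $C$ be a convex cone in a vector space, $\lambda$ a linear functional on that space, and $R$ a linear map into a normed space $F$. If $\lambda(z)\ge-c\|Rz\|$ on $C$ for some $c\ge0$, then there is $m\in F^*$ with $\lambda(z)\ge\langle m,Rz\rangle$ on $C$.*

*Proof.* The function $\sigma(f):=\inf_{z\in C}\big(\lambda(z)+c\|f-Rz\|\big)$ is sublinear and satisfies $|\sigma(f)|\le c\|f\|$. It therefore has a continuous linear minorant $m$. For $z\in C$, we get $\langle m,Rz\rangle\le\sigma(Rz)\le\lambda(z)$. $\square$

## References

[1] C. Christof, *Sensitivity Analysis of Elliptic Variational Inequalities of the First and the Second Kind*. PhD thesis, Technische Universität Dortmund, 2018.

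[2] C. Christof, C. Meyer, B. Schweizer and S. Turek, *Strong stationarity for optimal control of variational inequalities of the second kind*. Preprint No. 626, Technische Universität Dortmund, 2020.

[3] C. Clason, A. Domínguez Corella and J. Jauhiainen, *Observability as a constraint qualification for a nonsmooth bilevel PDE-constrained problem*. arXiv:2610.21377, 2026.

[4] M. L. Flegel and C. Kanzow, *On the Guignard constraint qualification for mathematical programs with equilibrium constraints*. Optimization **54** (2005), 517–534.

[5] F. J. Gould and J. W. Tolle, *A necessary and sufficient qualification for constrained optimization*. SIAM J. Appl. Math. **20** (1971), 164–172.

[6] J. Grosberg and M. Krein, *Sur la décomposition des fonctionnelles en composantes positives*. C. R. (Doklady) Acad. Sci. URSS **25** (1939), 723–726.

[7] F. Harder and G. Wachsmuth, *The limiting normal cone of a complementarity set in Sobolev spaces*. Optimization **67** (2018), 1579–1603.

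[8] J. Heinonen, T. Kilpeläinen and O. Martio, *Nonlinear Potential Theory of Degenerate Elliptic Equations*. Oxford University Press, 1993.

[9] Z.-Q. Luo, J.-S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*. Cambridge University Press, 1996.

[10] O. L. Mangasarian and T.-H. Shiau, *Error bounds for monotone linear complementarity problems*. Math. Programming **36** (1986), 81–89.

[11] P. Mehlitz and G. Wachsmuth, *The limiting normal cone to pointwise defined sets in Lebesgue spaces*. Set-Valued Var. Anal. **26** (2018), 449–467.

[12] C. Meyer and D. Wachsmuth, *Strong stationarity is not a necessary optimality condition for boundary control of the obstacle problem*. Preprint 327, Universität Würzburg, 2014.

[13] F. Mignot, *Contrôle dans les inéquations variationnelles elliptiques*. J. Funct. Anal. **22** (1976), 130–185.

[14] J.-F. Rodrigues, *Obstacle Problems in Mathematical Physics*. North-Holland, 1987.

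[15] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*. Math. Oper. Res. **25** (2000), 1–22.

[16] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[17] G. Wachsmuth, *On LICQ and the uniqueness of Lagrange multipliers*. Oper. Res. Lett. **41** (2013), 78–80.

[18] G. Wachsmuth, *Strong stationarity for optimal control of the obstacle problem with control constraints*. SIAM J. Optim. **24** (2014), 1914–1932.

[19] G. Wachsmuth, *Mathematical programs with complementarity constraints in Banach spaces*. J. Optim. Theory Appl. **166** (2015), 480–507.

[20] G. Wachsmuth, *Strong stationarity for optimization problems with complementarity constraints in absence of polyhedricity*. Set-Valued Var. Anal. **25** (2017), 133–175.

[21] G. Wachsmuth, *Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control*. Calc. Var. Partial Differential Equations **59** (2020), article 82.
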